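\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Proj}{Proj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bb}{\mathbf{b}}\newcommand{\bd}{\mathbf{d}}\newcommand{\be}{\mathbf{e}}
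\newcommand{\bg}{\mathbf{g}}\newcommand{\bh}{\mathbf{h}}\newcommand{\bm}{\mathbf{m}}
\newcommand{\bp}{\mathbf{p}}\newcommand{\br}{\mathbf{r}}\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\zero}{\mathbf{0}}\newcommand{\one}{\mathbf{1}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\bth}{{\boldsymbol{\theta}}}
\newcommand{\bbeta}{{\boldsymbol{\beta}}}

\title{Fixed Points of Attentive Regularizers\\ for Arbitrary Forward Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solution-adaptive fixed-point iterations (SAFI) reconstruct an image through weighted $\ell_1$-analysis problems whose weights, or masks, are generated from the previous solution.
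A fixed point was known to exist if the forward operator is invertible.
We prove that one exists for every forward operator, every filter bank, every polyhedral constraint, and every continuous nonnegative mask generator.
It lies in an explicit polytope that depends neither on the masks nor on the regularization strength, and that is optimal in the unconstrained case.
For positive Lipschitz generators and under the usual kernel condition, we further show that the fixed points are generically finite and odd in number, and Lipschitz-stable with respect to the data.
This holds regardless of the size of the Lipschitz constant.
Finally, we give a criterion for linear convergence that applies to non-invertible operators, and we characterize the unconstrained problems for which a Lipschitz constraint on the generator alone guarantees convergence.
\end{abstract}

\section{Introduction}\label{sec:Intro}
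In accelerated magnetic resonance imaging (MRI), sparse-view tomography, and inpainting, an image $\bx\in\R^N$ must be estimated from data $\by\approx\bH\bx$, where the forward operator $\bH\in\R^{M,N}$ has a large kernel.
The missing information is supplied by a regularizer.
A spatially adaptive choice leads to the energy
\begin{equation}\label{eq:energy}
J(\bx,\bm,\by)=\frac12\|\bH\bx-\by\|_2^2+\lambda\bigl\langle\bm,|\bW\bx|\bigr\rangle .
\end{equation}
Here, $\lambda>0$ is the regularization strength, $\bW\in\R^{K,N}$ stacks the filters $\bW_c$ of all channels, and the mask $\bm\in\R^K_{\ge0}$ weights each filter response.

Pourya, Neumayer, and Unser \cite{PNU24} let a learned generator $\bLam\colon\R^N\to\R^K_{\ge0}$ compute the mask from the current reconstruction.
For a constraint set $\X$, their solution-adaptive fixed-point iterations (SAFI) read
\begin{equation}\label{eq:safi}
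\bx_{k+1}\in T_{\bLam,\by}(\bx_k),\qquad T_{\bLam,\by}(\bz)=\argmin_{\bx\in\X}J\bigl(\bx,\bLam(\bz),\by\bigr).
\end{equation}
The reconstructions are the elements of
\begin{equation}
\Fix(\bLam,\by)=\{\bx\in\X:\bx\in T_{\bLam,\by}(\bx)\}.
\end{equation}
This definition rests on \cite[Thm.~5]{PNU24}: if $\bH$ is invertible with smallest singular value $\sigma_{\min}$, then $T_{\bLam,\by}$ has a fixed point and, for $\zero\in\X$, its values have norm at most $2\|\by\|_2/\sigma_{\min}$.
Two questions are left open in \cite{PNU24}.
The first concerns non-invertible $\bH$, which includes the MRI experiments of that paper.
The second is whether Lipschitz constraints on $\bLam$ lead to the convergence of \eqref{eq:safi}.

Without invertibility, the update is set-valued.
More seriously, the masks may tend to zero as $\|\bz\|_2\to\infty$, which the sigmoid output of the generator in \cite{PNU24} permits.
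The energies are then not equi-coercive, and their sublevel sets provide no invariant compact set.

\paragraph{Outline and Contribution}
In Section~\ref{sec:Prelim}, we collect our tools and define a polytope $\cP(\by)$.
It is spanned by the least-squares solutions on those subspaces, cut out by vanishing filter responses and active constraints, on which $\bH$ is injective.
The smallest singular value $\sigma>0$ of these restrictions of $\bH$ takes over the role of $\sigma_{\min}$.

Our main result is Theorem~\ref{thm:main} in Section~\ref{sec:Existence}.
For all $\bH$ and $\bW$, every polyhedron $\X$, and every continuous $\bLam$, it states that
\begin{equation}
\Fix(\bLam,\by)\cap\cP(\by)\neq\emptyset .
\end{equation}
For $\X=\R^N$ or $\X=\R^N_{\ge0}$, this gives a fixed point of norm at most $\|\by\|_2/\sigma$.
If $\bH$ is invertible, then $\sigma=\sigma_{\min}$, so that we recover \cite[Thm.~5]{PNU24} with half the radius.
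For $\X=\R^N$, neither the polytope nor the radius can be reduced.
The existence result also covers quadratic potentials and the isotropic total variation.
Polyhedrality cannot be dropped, as existence fails for every non-polyhedral closed convex cone (Proposition~\ref{prop:cone}).

In Section~\ref{sec:Generic}, we describe the set of fixed points for positive Lipschitz generators, such as the one of \cite{PNU24}, provided that $\ker\bH\cap\ker\bW=\{\zero\}$.
After almost every entry-wise rescaling of the masks, it has a finite, odd number of elements and obeys a Lipschitz estimate with respect to the data (Theorem~\ref{thm:generic}).
For injective $\bH$, this holds for almost all data without any rescaling.

Section~\ref{sec:Convergence} is devoted to the second question.
For an $L$-Lipschitz generator with $\lambda L\|\bW\|_2<\sigma^2$, the iterations converge linearly unless the masks meet a fixed finite union of hyperplanes (Theorem~\ref{thm:contraction}).
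For $\X=\R^N$, Theorem~\ref{thm:dichotomy} identifies the pairs $(\bH,\bW)$ for which this exception is unnecessary.
For all other pairs, divergence occurs with arbitrarily small $L$.

\paragraph{Relation to Previous Work}
Solution-driven adaptivity was studied for the total variation by Lenzen et al.\ \cite{LLBS14}, who obtain existence and uniqueness results from a quasi-variational inequality.
To our knowledge, the closest existence result for non-invertible $\bH$ is \cite[Thm.~4.3]{DEAL25}.
It concerns quadratic potentials and requires that $\ker\bH\cap\ker\bW=\{\zero\}$ and that the masks are Lipschitz and bounded below by some $\epsilon>0$.
Its radius blows up as $\epsilon\to0$ if $\bH$ has a kernel.
Theorem~\ref{thm:main} removes all three assumptions.
The stability of the fixed points is derived in \cite[Thm.~4.4]{DEAL25} from contractivity, which Theorem~\ref{thm:generic} does not need.
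A fixed-point analysis similar to that of \cite{DEAL25} is given in \cite{LMWY26} for a quadratic decomposition model.
In \cite{NA24}, stability is established for masks that are bounded below and depend on the data instead of the solution, so that no fixed-point problem arises.

Our proofs borrow several classic ideas.
Weighted least-squares solutions are bounded uniformly in the weights by results of Dikin, Stewart, and Todd \cite{Dik74,Ste89,Tod90}; see also \cite{FS01}.
Ben-Tal and Teboulle \cite{BT90} place these solutions, and those for more general residual norms, in the convex hull of the solutions of square subsystems.
Lemma~\ref{lem:hull} and Proposition~\ref{prop:local} are variants of this principle.
They allow for constraints and rank deficiency, and they keep the data term unweighted, which makes the polytope optimal.
The use of Sard's theorem to count equilibria goes back to Debreu \cite{Deb70}.
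Our parameterizations in Section~\ref{sec:Generic} are modeled on those of Minty \cite{Min62} and of Kohlberg and Mertens \cite{KM86}, who combine theirs with a degree argument for Nash equilibria.
The patching of Lipschitz pieces in Theorem~\ref{thm:contraction} is standard in parametric programming \cite{Hag79}.

\section{Preliminaries}\label{sec:Prelim}
Unless stated otherwise, $\X=\{\bx\in\R^N:\bA\bx\le\bb\}$ is a nonempty and possibly unbounded polyhedron.
For $\X=\R^N$, the matrix $\bA$ has no rows.
The rows of $\bW$ are $\bw_j^\top$, and $\bW_S$ consists of those with $j\in S$.
The operations $|\cdot|$, $\exp$, $\log$, and the product $\odot$ act entry-wise.
By convexity, $\bx\in\X$ minimizes $J(\cdot,\bm,\by)$ over $\X$ if and only if
\begin{equation}\label{eq:VI}
\bigl\langle\by-\bH\bx,\bH(\bv-\bx)\bigr\rangle\le\lambda\bigl\langle\bm,|\bW\bv|-|\bW\bx|\bigr\rangle,\qquad\forall\bv\in\X .
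\end{equation}
Since the squared norm is strictly convex, all minimizers have the same image under $\bH$.

\paragraph{Restricted Least Squares}
We treat the filters and the constraints jointly by setting
\begin{equation}
\bG=\begin{pmatrix}\bW\\ \bA\end{pmatrix},\qquad
\bh=\begin{pmatrix}\zero\\ \bb\end{pmatrix},\qquad
\ell_i(\bx)=\bg_i^\top\bx-h_i,\qquad
\cN=\ker\bH\cap\ker\bG,
\end{equation}
where $\bg_i^\top$ is the $i$th row of $\bG$.
Both $\X$ and $J(\cdot,\bm,\by)$ are invariant under translations by $\cN$.
A \emph{flat} is a nonempty set of the form
\begin{equation}
F_S=\{\bx\in\cN^\perp:\ell_i(\bx)=0\ \ \forall i\in S\},
\end{equation}
where the index set $S$ may be empty.
We denote the direction space of a flat $F$ by $V_F=F-F$, and call $F$ \emph{determined} if $V_F\cap\ker\bH=\{\zero\}$.
Determined flats exist.
Indeed, if $S$ is maximal with $F=F_S\neq\emptyset$, then every $\ell_i$ is constant on $F$, so that $V_F\cap\ker\bH\subset\cN^\perp\cap\cN$.

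On a determined flat $F$, the function $\|\bH\cdot-\by\|_2^2$ has a unique minimizer $\bx_F(\by)$.
We define
\begin{align}
\cP(\by)&=\conv\{\bx_F(\by):F\text{ determined}\},\\
\sigma&=\min\{\|\bH\bv\|_2:\bv\in V_F,\ \|\bv\|_2=1,\ F\text{ determined}\},
\end{align}
with $\min\emptyset=\infty$.
As there are finitely many flats, $\cP(\by)$ is compact and $\sigma>0$.
If $\bH$ is injective, then $F_\emptyset=\R^N$ is determined and $\sigma=\sigma_{\min}$.
From $\bx_F(\by)=\bx_F(\zero)+(\bH|_{V_F})^\dagger\by$, we get that
\begin{equation}\label{eq:radius}
\|\bx\|_2\le R(\by):=R_0+\frac{\|\by\|_2}{\sigma},\qquad\forall\bx\in\cP(\by),
\end{equation}
where $R_0=\max_F\|\bx_F(\zero)\|_2$.
If $\bb=\zero$, then all flats are subspaces and $R_0=0$.

\paragraph{Set-Valued Maps}
To handle non-unique updates, we rely on the following result.
\begin{theorem}[Kakutani \cite{Kak41}]\label{thm:Kakutani}
Let $C\subset\R^N$ be nonempty, compact, and convex.
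If $T\colon C\rightrightarrows C$ has nonempty convex values and a closed graph, then $\bx\in T(\bx)$ for some $\bx\in C$.
\end{theorem}
The Hausdorff distance between two nonempty bounded sets is denoted by $d_{\mathrm H}$.

\paragraph{Regular Values and Degree}
Let $\Phi\colon\R^n\to\R^n$ be locally Lipschitz.
A point is a \emph{regular value} of $\Phi$ if, at each of its preimages, $\Phi$ is differentiable with an invertible derivative.
By Rademacher's theorem and the area formula \cite[Ch.~3]{EG92}, almost every point of $\R^n$ is a regular value.
We also use the normalization, additivity, homotopy invariance, and solution property of the Brouwer degree \cite[Ch.~1]{Dei85}.

\begin{lemma}\label{lem:degree}
Let $\Psi\colon\R^n\times\R^M\to\R^n$ be locally Lipschitz and set $Z(\by')=\{\bth:\Psi(\bth,\by')=\zero\}$.
Assume that $\zero$ is a regular value of $\Psi(\cdot,\by)$ and that there is $\tau>0$ with
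\begin{equation}\label{eq:outward}
\langle\Psi(\bth,\by'),\bth\rangle>0\qquad\text{whenever }\|\bth\|_2\ge\tau\text{ and }\|\by'-\by\|_2\le1 .
\end{equation}
Then, $Z(\by)$ has a finite, odd number of elements.
Moreover, there is $C>0$ such that $d_{\mathrm H}(Z(\by'),Z(\by))\le C\|\by'-\by\|_2$ for all $\by'$ near $\by$.
\end{lemma}
\begin{proof}
Let $B$ be the open ball of radius $\tau$ around $\zero$.
By \eqref{eq:outward}, it contains $Z(\by')$ for $\|\by'-\by\|_2\le1$, and the linear homotopy between $\Psi(\cdot,\by)$ and the identity has no zero on $\partial B$.
Hence, $\Psi(\cdot,\by)$ has degree $1$ on $B$.
Each of its zeros is isolated and has local degree $\pm1$, as is seen from the linear homotopy to its first-order expansion.
Thus, the compact set $Z(\by)$ is finite, and its cardinality is odd by additivity.

There is $c>0$ such that
\begin{equation}\label{eq:errorbound}
\|\Psi(\bth,\by)\|_2\ge c\dist(\bth,Z(\by)),\qquad\forall\bth\in\overline B .
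\end{equation}
This follows from the invertibility of the derivatives near the zeros, and from compactness away from them.
Let $0<\delta=\|\by'-\by\|_2\le1$.
On $\overline B$, we have that $\|\Psi(\cdot,\by')-\Psi(\cdot,\by)\|_2\le\kappa\delta$ with some $\kappa>0$ that is independent of $\by'$.
By \eqref{eq:errorbound}, every point of $Z(\by')$ is within $\kappa\delta/c$ of $Z(\by)$.
Conversely, consider the ball of radius $2\kappa\delta/c$ around a point of $Z(\by)$.
For small $\delta$, \eqref{eq:errorbound} yields that $\|\Psi(\cdot,\by)\|_2\ge2\kappa\delta$ on its boundary.
Hence, $\Psi(\cdot,\by')$ has the same degree $\pm1$ as $\Psi(\cdot,\by)$ on this ball and vanishes somewhere in it.
\end{proof}

\section{Solution-Adaptive Regularization without Invertibility}
We begin with the existence of fixed points.
The bound that we obtain along the way is then used to count them and to analyze the iterations \eqref{eq:safi}.

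\subsection{Existence and Optimal Localization}\label{sec:Existence}
The first step concerns quadratic penalties.

\begin{lemma}\label{lem:hull}
Let $F$ be a flat, let $I$ be a set of row indices of $\bG$, and let $d_i>0$ for $i\in I$.
If
\begin{equation}
Q(\bx)=\frac12\|\bH\bx-\by\|_2^2+\frac12\sum_{i\in I}d_i\,\ell_i(\bx)^2
\end{equation}
is strictly convex on $F$, then its minimizer $\hat\bx$ over $F$ belongs to $\cP(\by)$.
\end{lemma}
\begin{proof}
We use induction on $|I|$, simultaneously for all flats.
If $I=\emptyset$, then $F$ is determined and $\hat\bx=\bx_F(\by)$.
Otherwise, we pick $i\in I$ and write $Q=Q_0+\frac12d_i\ell_i^2$.
If $\ell_i$ is constant on $F$, then the induction hypothesis for $Q_0$ gives the claim.
Hence, we assume that $\ell_i$ is not constant on $F$.
Then, $F\cap\{\ell_i=0\}$ is a flat on which $Q_0=Q$ is strictly convex.
By induction, the minimizer $\bx''$ of $Q_0$ over this flat is in $\cP(\by)$.

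Suppose that $Q_0$ is not strictly convex on $F$.
Being a sum of squares of affine functions, it is invariant along some $\bv\in V_F\setminus\{\zero\}$.
The strict convexity of $Q$ forces $\bg_i^\top\bv\ne0$.
Minimization along $\bv$ shows that $\ell_i(\hat\bx)=0$, so that $\hat\bx=\bx''$.

Now, suppose that $Q_0$ is strictly convex on $F$.
By induction, its minimizer $\bx'$ over $F$ is in $\cP(\by)$.
Let $\bB\colon V_F\to V_F$ be its Hessian, $\bp=\bB^{-1}\Proj_{V_F}\bg_i$, and $\gamma=\bg_i^\top\bp>0$.
The optimality conditions give
\begin{equation}
\bx''=\bx'-\frac{\ell_i(\bx')}{\gamma}\,\bp
\qquad\text{and}\qquad
\hat\bx=\bx'-d_i\ell_i(\hat\bx)\,\bp=\bx'-\frac{d_i\ell_i(\bx')}{1+d_i\gamma}\,\bp .
\end{equation}
Therefore, $\hat\bx=(\bx'+d_i\gamma\,\bx'')/(1+d_i\gamma)\in\cP(\by)$.
\end{proof}

We call $\rho\colon\R^K\to\R$ \emph{admissible} if it is convex and does not increase when one entry of its argument is set to zero.
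Examples are $\lambda\langle\bm,|\cdot|\rangle$ and, more generally, $\bt\mapsto\sum_jm_j\psi_j(t_j)$ with $m_j\ge0$ and convex $\psi_j\colon\R\to\R$ that are minimal at $0$.
Weighted sums of Euclidean norms of blocks, as in the isotropic total variation, are admissible too.
Every admissible $\rho$ satisfies $\rho\ge\rho(\zero)$ and
\begin{equation}\label{eq:sign}
s_jt_j\ge\rho(\bt)-\rho(\bt-t_j\be_j)\ge0,\qquad\forall\bs\in\partial\rho(\bt),\quad j=1,\dots,K .
\end{equation}

\begin{proposition}\label{prop:local}
If $\rho$ is admissible, then $E(\bx)=\frac12\|\bH\bx-\by\|_2^2+\rho(\bW\bx)$ has a minimizer over $\X$ that lies in $\cP(\by)$.
\end{proposition}
\begin{proof}
For $\epsilon>0$, the function $E_\epsilon=E+\frac\epsilon2\|\bG\cdot-\bh\|_2^2$ is invariant under $\cN$ and strongly convex on $\cN^\perp$.
Thus, it has a minimizer $\bx_\epsilon$ over $\X$ with $\bx_\epsilon\in\cN^\perp$.
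Since $\X$ is polyhedral, there are $\bs\in\partial\rho(\bW\bx_\epsilon)$ and a multiplier $\boldsymbol\nu\ge\zero$, which vanishes on the inactive constraints, such that
\begin{equation}\label{eq:KKT}
\bH^\top(\bH\bx_\epsilon-\by)+\bG^\top\bu=\zero
\qquad\text{with}\qquad
\bu=\begin{pmatrix}\bs\\ \boldsymbol\nu\end{pmatrix}+\epsilon(\bG\bx_\epsilon-\bh).
\end{equation}
Complementarity and \eqref{eq:sign} imply that $u_i\ell_i(\bx_\epsilon)\ge\epsilon\,\ell_i(\bx_\epsilon)^2$ for every $i$.

Let $S=\{i:\ell_i(\bx_\epsilon)=0\}$, let $I$ be its complement, and set $d_i=u_i/\ell_i(\bx_\epsilon)>0$ for $i\in I$.
The associated $Q$ is strictly convex on the flat $F=F_S\ni\bx_\epsilon$, because a vector of $V_F$ that is annihilated by $\bH$ and by all $\bg_i^\top$, $i\in I$, lies in $\cN\cap\cN^\perp$.
By \eqref{eq:KKT}, the gradient $\nabla Q(\bx_\epsilon)=-\sum_{i\in S}u_i\bg_i$ is orthogonal to $V_F$.
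Hence, $\bx_\epsilon$ minimizes $Q$ over $F$, and Lemma~\ref{lem:hull} yields that $\bx_\epsilon\in\cP(\by)$.

As $\epsilon\to0$, the $\bx_\epsilon$ accumulate at some $\bar\bx\in\X\cap\cP(\by)$.
For any $\bx\in\X$, we pass to the limit in $E(\bx_\epsilon)\le E_\epsilon(\bx_\epsilon)\le E_\epsilon(\bx)$ and obtain $E(\bar\bx)\le E(\bx)$.
\end{proof}

To capture \emph{all} minimizers for positive masks, we represent them as the unique solutions of auxiliary problems.

\begin{lemma}\label{lem:exp}
Assume that $\ker\bH\cap\ker\bW=\{\zero\}$.
For $\bth\in\R^K$, the minimizer
\begin{equation}\label{eq:xi}
\xi(\bth,\by)=\argmin_{\bx\in\X}\Bigl(\frac12\|\bH\bx-\by\|_2^2+\lambda\bigl\langle\one_K,\exp(\bth+|\bW\bx|)\bigr\rangle\Bigr)
\end{equation}
is unique, belongs to $\cP(\by)$, and is locally Lipschitz in $(\bth,\by)$.
Moreover, it holds for $\bx\in\X$ that
\begin{equation}\label{eq:equiv}
\bx=\xi(\bth,\by)\quad\Longleftrightarrow\quad\bx\in\argmin_{\bv\in\X}J\bigl(\bv,\exp(\bth+|\bW\bx|),\by\bigr).
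\end{equation}
\end{lemma}
\begin{proof}
The function $t\mapsto\exp(|t|)-t^2/2$ is convex.
Due to the kernel condition, the objective in \eqref{eq:xi} is therefore $\mu$-strongly convex, where $\mu>0$ can be chosen uniformly for bounded $\bth$.
Its unique minimizer lies in $\cP(\by)$ by Proposition~\ref{prop:local}.
The objectives on the two sides of \eqref{eq:equiv} are convex and have the same subdifferential at $\bx$, which proves the equivalence.

Let $E$ and $E'$ be the objectives for two parameters $(\bth,\by)$ and $(\bth',\by')$ from a bounded set.
By \eqref{eq:radius}, their minimizers $\bx$ and $\bx'$ lie in a fixed ball.
Up to a constant, $(E-E')(\bv)$ equals $\langle\by'-\by,\bH\bv\rangle+\lambda\langle\exp\bth-\exp\bth',\exp|\bW\bv|\rangle$.
On this ball, it is thus Lipschitz with constant $C(\|\bth-\bth'\|_2+\|\by-\by'\|_2)$.
Strong convexity now gives
\begin{equation}
\mu\|\bx-\bx'\|_2^2\le(E-E')(\bx')-(E-E')(\bx)\le C\bigl(\|\bth-\bth'\|_2+\|\by-\by'\|_2\bigr)\|\bx-\bx'\|_2 ,
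\end{equation}
which is the claimed Lipschitz estimate.
\end{proof}

We are now ready for the main result.

\begin{theorem}\label{thm:main}
Let $\bH\in\R^{M,N}$, $\bW\in\R^{K,N}$, and $\by\in\R^M$ be arbitrary, and let $\X$ be a nonempty polyhedron.
\begin{enumerate}
\item[i)] For every $\lambda>0$ and every continuous $\bLam\colon\R^N\to\R^K_{\ge0}$, each set $T_{\bLam,\by}(\bz)$ meets $\cP(\by)$, and $T_{\bLam,\by}$ has a fixed point $\bx^*\in\cP(\by)$.
In particular, $\|\bx^*\|_2\le R_0+\|\by\|_2/\sigma$.
The same holds if $\lambda\langle\bLam(\bz),|\bW\bx|\rangle$ is replaced by $\rho(\bz,\bW\bx)$, where $\rho$ is continuous and each $\rho(\bz,\cdot)$ is admissible.
\item[ii)] If $\ker\bH\cap\ker\bW=\{\zero\}$ and $\bLam$ has positive entries, then $T_{\bLam,\by}(\bz)\subset\cP(\by)$ for all $\bz\in\R^N$.
In particular, $\Fix(\bLam,\by)\subset\cP(\by)$.
\item[iii)] Let $\X=\R^N$.
For every determined flat $F$, there is a constant generator $\bLam$ with entries in $\{0,1\}$ such that $\Fix(\bLam,\by)=\bx_F(\by)+\cN$ for all large $\lambda$.
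Hence, $\cP(\by)$ is the smallest convex subset of $\cN^\perp$ for which i) holds.
If $\bH\ne\zero$, then there are data $\by\ne\zero$ and a constant generator for which every fixed point has norm at least $\|\by\|_2/\sigma$.
\end{enumerate}
\end{theorem}
\begin{proof}
For i), it suffices to treat the update $T$ that is associated with a general $\rho$.
Let $C=\X\cap\cP(\by)$, which is compact and convex.
By Proposition~\ref{prop:local}, the convex sets $T(\bz)\cap C$ are nonempty.
Let $\bz_k\to\bz$ and $\bx_k\to\bx$ with $\bx_k\in T(\bz_k)\cap C$.
For each $\bv\in\X$, we can pass to the limit in
\begin{equation}\label{eq:closed}
\frac12\|\bH\bx_k-\by\|_2^2+\rho(\bz_k,\bW\bx_k)\le\frac12\|\bH\bv-\by\|_2^2+\rho(\bz_k,\bW\bv),
\end{equation}
which shows that $\bx\in T(\bz)\cap C$.
Thus, Theorem~\ref{thm:Kakutani} applies to $\bz\mapsto T(\bz)\cap C$ and provides the fixed point.

For ii), let $\bx\in T_{\bLam,\by}(\bz)$ and set $\bth=\log\bLam(\bz)-|\bW\bx|$.
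By Lemma~\ref{lem:exp}, we have that $\bx=\xi(\bth,\by)\in\cP(\by)$.

For iii), let $F=F_S$ be determined and abbreviate $\bx_F=\bx_F(\by)$.
The vector $\bH^\top(\by-\bH\bx_F)$ is orthogonal to $V_F\oplus\cN=\ker\bW_S$ and hence equals $\bW_S^\top\bu$ for some $\bu$.
Let $\bLam\equiv\bm$ be the indicator vector of $S$.
Since $\bW_S\bx_F=\zero$, we get that
\begin{equation}
J(\bx,\bm,\by)-J(\bx_F,\bm,\by)=\frac12\|\bH(\bx-\bx_F)\|_2^2+\lambda\|\bW_S\bx\|_1-\langle\bu,\bW_S\bx\rangle .
\end{equation}
For $\lambda>\|\bu\|_\infty$, this is nonnegative and vanishes exactly if $\bx-\bx_F\in\ker\bH\cap\ker\bW_S=\cN$.
As $\bLam$ is constant, the fixed points are these minimizers.

Finally, let $\bH\ne\zero$.
Then, $\sigma<\infty$, since otherwise i) with the zero mask would make $\zero$ a least-squares solution for all data.
We choose $F$ and $\bv\in V_F$ that attain $\sigma$ and set $\by=\bH\bv$.
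Then, $\bx_F=\bv$ and we can take $\bu=\zero$.
For every $\lambda>0$, the fixed points form the set $\bv+\cN$, whose elements have norm at least $\|\bv\|_2=\|\by\|_2/\sigma$.
\end{proof}

\begin{remark}
Let $\X=\R^N$, let $\bW$ consist of the finite differences on a connected pixel grid, and let $\bH$ sample a nonempty set of pixels.
A flat then consists of the images that are constant on the regions of a partition.
It is determined if each region contains a sample, and $\bx_F(\by)$ averages the samples within each region.
Hence, $\cP(\by)\subset[\min_iy_i,\max_iy_i]^N$, whatever the image size.
\end{remark}

For injective $\bH$, the geometry of the constraint is irrelevant.
If $\X$ is any closed convex set with $\zero\in\X$, then \eqref{eq:VI} with $\bv=\zero$ gives $\|\bH\bx\|_2\le\|\by\|_2$ for every update $\bx$.
By Theorem~\ref{thm:Kakutani}, there is again a fixed point of norm at most $\|\by\|_2/\sigma_{\min}$.
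For general $\bH$, the situation is different.

\begin{proposition}\label{prop:cone}
Let $\X\subset\R^N$ be a closed convex cone that is not polyhedral, and let $\bW=\mathbf{Id}$.
Then, there are $\bH$, $\by$, and a Lipschitz generator $\bLam\colon\R^N\to(0,1]^N$ such that $T_{\bLam,\by}$ has nonempty values but no fixed point.
\end{proposition}
\begin{proof}
By a theorem of Mirkil \cite{Mir57}, see also \cite{Kle59}, a closed convex cone in $\R^N$ is polyhedral if all its linear images are closed.
Hence, we can choose $\bH$ and $\by\in\overline{\bH\X}\setminus\bH\X$.
Then, $\|\bH\cdot-\by\|_2^2$ has no minimizer over $\X$, so that the Lipschitz function
\begin{equation}
\delta(\bz)=\bigl\|\bz-\Proj_\X\bigl(\bz-\bH^\top(\bH\bz-\by)\bigr)\bigr\|_2
\end{equation}
is positive on $\R^N$.
We set $\bLam(\bz)=\min\{1,\delta(\bz)/(2\lambda\sqrt N)\}\,\one_N$.
Each update then minimizes a coercive function.
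A fixed point $\bz$ would satisfy $\bz=\Proj_\X(\bz-\bH^\top(\bH\bz-\by)-\lambda\bLam(\bz)\odot\bs)$ with $\|\bs\|_\infty\le1$.
Since $\Proj_\X$ is nonexpansive, this leads to the contradiction $\delta(\bz)\le\lambda\|\bLam(\bz)\|_2\le\delta(\bz)/2$.
\end{proof}

We return to polyhedral $\X$.
The majorization-minimization regularization of \cite{PNU24} has an energy and a generator of the form
\begin{equation}\label{eq:MMR}
f(\bx)=\frac12\|\bH\bx-\by\|_2^2+\lambda g(|\bW\bx|),\qquad\bLam(\bx)=\nabla g(|\bW\bx|),
\end{equation}
where $g\in\mathcal C^1(\R^K_{\ge0})$ is concave with $\nabla g\ge\zero$.
By \eqref{eq:VI}, the fixed points are the critical points in the sense of \cite[Thm.~4]{PNU24}.
We can also dispense with the invertibility that is used there to bound the iterates.

\begin{corollary}
For every $\bH$, the $f$ in \eqref{eq:MMR} has a minimizer over $\X$ that lies in $\cP(\by)$.
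If $\bx_1\in\X$ and $\bx_{k+1}$ is the element of least norm in $T_{\bLam,\by}(\bx_k)$, then $\|\bx_k\|_2\le R(\by)$ for $k\ge2$, and all accumulation points are critical.
\end{corollary}
\begin{proof}
For $\bz,\bv\in\X$ and $\bx\in T_{\bLam,\by}(\bz)$, the concavity of $g$ yields that
\begin{equation}\label{eq:descent}
f(\bx)-f(\bz)\le J(\bx,\bLam(\bz),\by)-J(\bz,\bLam(\bz),\by)\le J(\bv,\bLam(\bz),\by)-J(\bz,\bLam(\bz),\by).
\end{equation}
In particular, $f(\bx)\le f(\bz)$.
By Theorem~\ref{thm:main}, the infimum of $f$ over $\X$ thus equals its minimum over the compact set $\X\cap\cP(\by)$, and the iterates obey the stated bound.
Moreover, $f(\bx_{k+1})-f(\bx_k)\to0$.
With $\bz=\bx_k$ and $\bx=\bx_{k+1}$, the limit of \eqref{eq:descent} along a convergent subsequence shows that each accumulation point is a fixed point.
\end{proof}

\subsection{Number and Stability of the Fixed Points}\label{sec:Generic}
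From now on, we assume that
\begin{equation}\label{eq:A}
\ker\bH\cap\ker\bW=\{\zero\}\qquad\text{and}\qquad\bLam\colon\R^N\to(0,1]^K\text{ is $L$-Lipschitz}.\tag{A}
\end{equation}
The generator of \cite{PNU24} is composed of linear maps, linear splines, and a final sigmoid.
It therefore satisfies the second condition, with some $L$, for all values of its parameters.
No positive lower bound on the masks is imposed.

We call a pair $(\bLam,\by)$ \emph{regular} if $\Fix(\bLam,\by)$ has a finite, odd number of elements and if there is $C>0$ with
\begin{equation}\label{eq:stable}
d_{\mathrm H}\bigl(\Fix(\bLam,\by'),\Fix(\bLam,\by)\bigr)\le C\|\by'-\by\|_2,\qquad\forall\by'\in\R^M .
\end{equation}
The estimate is two-sided: each reconstruction persists under a perturbation of the data, and no distant reconstruction is created.
For $\bbeta\in\R^K$, we define the rescaled generator $\bLam^{\bbeta}=\exp(\bbeta)\odot\bLam$.

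\begin{theorem}\label{thm:generic}
Assume \eqref{eq:A} with an arbitrary $L$.
\begin{enumerate}
\item[i)] For every $\by\in\R^M$, the pair $(\bLam^{\bbeta},\by)$ is regular for almost every $\bbeta\in\R^K$.
Further, for almost every $\bbeta$, it is regular for almost every $\by$.
\item[ii)] If $\bH$ is injective, then $(\bLam,\by)$ is regular for almost every $\by\in\R^M$.
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to establish \eqref{eq:stable} for $\by'$ near $\by$.
Indeed, by Theorem~\ref{thm:main} and \eqref{eq:radius}, its left-hand side never exceeds $R(\by)+R(\by')\le2R(\by)+\|\by'-\by\|_2/\sigma$.

For i), we use the $\xi$ from Lemma~\ref{lem:exp} to define
\begin{equation}
\Phi(\bth,\by)=\bth+|\bW\xi(\bth,\by)|-\log\bLam\bigl(\xi(\bth,\by)\bigr).
\end{equation}
We claim that $\xi(\cdot,\by)$ is a bijection from $\{\bth:\Phi(\bth,\by)=\bbeta\}$ onto $\Fix(\bLam^{\bbeta},\by)$.
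If $\Phi(\bth,\by)=\bbeta$ and $\bx=\xi(\bth,\by)$, then
\begin{equation}\label{eq:theta}
\bth=\log\bLam^{\bbeta}(\bx)-|\bW\bx| .
\end{equation}
Hence, $\bx$ determines $\bth$, and $\bx$ is a fixed point by \eqref{eq:equiv}.
Conversely, given a fixed point $\bx$, we define $\bth$ by \eqref{eq:theta}.
Then, \eqref{eq:equiv} gives $\bx=\xi(\bth,\by)$, and $\Phi(\bth,\by)=\bbeta$ follows.

For bounded data and arbitrary $\bth$, the values of $\xi$ stay in a fixed ball, on which $\log\bLam$ is bounded and Lipschitz.
Thus, $\Phi$ is locally Lipschitz, and $\Phi(\bth,\by')-\bth$ is bounded over all $\bth\in\R^K$ and $\|\by'-\by\|_2\le1$.
In particular, $\Psi=\Phi-\bbeta$ satisfies \eqref{eq:outward}.
If $\bbeta$ is a regular value of $\Phi(\cdot,\by)$, which is true for almost every $\bbeta$, then Lemma~\ref{lem:degree} applies.
Its conclusions carry over to the fixed points through the bijection, because $\xi$ is Lipschitz on bounded sets.
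Next, almost every $(\bbeta,\by)$ is a regular value of $(\bth,\by)\mapsto(\Phi(\bth,\by),\by)$.
As the derivative of this map is block-triangular, $\bbeta$ is then a regular value of $\Phi(\cdot,\by)$.
Fubini's theorem yields the second claim in i).

For ii), let $\bx$ and $\bx'$ be the unique minimizers of $J(\cdot,\bm,\by)$ and $J(\cdot,\bm',\by')$ over $\X$.
By testing their inequalities \eqref{eq:VI} against each other and adding them, we get that
\begin{equation}\label{eq:injLip}
\sigma_{\min}^2\|\bx-\bx'\|_2\le\|\bH\|_2\|\by-\by'\|_2+\lambda\|\bW\|_2\|\bm-\bm'\|_2 .
\end{equation}
We fix $\epsilon\in(0,1)$ with $\epsilon\lambda L\|\bW\|_2<\sigma_{\min}^2$.
By \eqref{eq:injLip} and Banach's theorem, $\Fix(\epsilon\bLam,\bth)$ consists of a single point $\zeta(\bth)$ for each $\bth\in\R^M$, and $\zeta$ is Lipschitz.
The multiplication of \eqref{eq:VI} by $\epsilon$ shows that $\bx\in\Fix(\bLam,\by)$ if and only if $\bx=\zeta(\bth)$ for $\bth=\bH\bx+\epsilon(\by-\bH\bx)$.
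Hence, $\zeta$ is a bijection from $\tilde\Phi^{-1}(\by)$ onto $\Fix(\bLam,\by)$, where
\begin{equation}
\tilde\Phi(\bth)=\bth+(\epsilon^{-1}-1)\bigl(\bth-\bH\zeta(\bth)\bigr).
\end{equation}
We fix $\bv\in\X$ and write $\br=\bth-\bH\zeta(\bth)$.
From \eqref{eq:VI}, we infer that $\langle\br,\bH\bv-\bH\zeta(\bth)\rangle\le\lambda\|\bW\bv\|_1$, so that
\begin{equation}
\langle\br,\bth\rangle\ge\|\br\|_2^2+\langle\br,\bH\bv\rangle-\lambda\|\bW\bv\|_1\ge-\frac14\|\bH\bv\|_2^2-\lambda\|\bW\bv\|_1 .
\end{equation}
Therefore, $\langle\tilde\Phi(\bth),\bth\rangle-\|\bth\|_2^2$ is bounded below, and $\Psi(\bth,\by')=\tilde\Phi(\bth)-\by'$ satisfies \eqref{eq:outward}.
Almost every $\by$ is a regular value of the Lipschitz map $\tilde\Phi$, and we conclude with Lemma~\ref{lem:degree} as before.
\end{proof}

\begin{remark}
The rescaling in i) can be chosen arbitrarily close to the identity, but it cannot be omitted.
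For $\X=\R^2$, $\bH=(1\ \ 1)$, $\bW=\mathbf{Id}$, and $\bLam\equiv\one_2$, the fixed points form a segment whenever $|y|>\lambda$.
Neither can oddness be strengthened to uniqueness.
For $\X=\R$, $H=W=1$, $\lambda=2$, and $\Lambda(x)=\max\{1-|x|,1/4\}$, every $y\in(5/4,2)$ has the three fixed points $0$, $2-y$, and $y-1/2$.
\end{remark}

\subsection{Convergence under Lipschitz Constraints}\label{sec:Convergence}
For injective $\bH$, the estimate \eqref{eq:injLip} makes $T_{\bLam,\by}$ a contraction if $\lambda L\|\bW\|_2<\sigma_{\min}^2$.
To extend this observation, we have to exclude the masks for which the update is ambiguous.
For each flat $F$ that is not determined, we fix a nonzero $\bd_F\in V_F\cap\ker\bH$.
By \eqref{eq:A}, we have that $\bW\bd_F\ne\zero$.
Thus,
\begin{equation}
\cZ=\bigcup_{F\text{ not determined}}\ \bigcup_{\bs\in\{-1,1\}^K}\bigl\{\bm\in\R^K:\langle\bm,\bs\odot\bW\bd_F\rangle=0\bigr\}
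\end{equation}
is a finite union of hyperplanes.
It depends neither on $\by$ nor on $\lambda$, and it is empty if $\bH$ is injective.

\begin{theorem}\label{thm:contraction}
Assume \eqref{eq:A} with $q:=\lambda L\|\bW\|_2/\sigma^2<1$, and that $T_{\bLam,\by}$ is single-valued on $\cP(\by)$.
Then, there is exactly one fixed point $\bx^*$, and every sequence \eqref{eq:safi} satisfies
\begin{equation}
\|\bx_k-\bx^*\|_2\le q^{k-2}\diam\cP(\by),\qquad k\ge2 .
\end{equation}
The single-valuedness holds if $\bLam(\cP(\by))\cap\cZ=\emptyset$ and, in particular, if $L\,R(\by)<\dist(\bLam(\zero),\cZ)$.
\end{theorem}
\begin{proof}
Note that $\cN=\{\zero\}$.
Let $\bx$ minimize $J(\cdot,\bm,\by)$ over $\X$.
We associate with it the flat $F=F_S$ for $S=\{i:\ell_i(\bx)=0\}$ and choose $\bs\in\{-1,1\}^K$ with $|\bW\bx|=\bs\odot\bW\bx$.
All $\bv\in F$ near $\bx$ belong to $\X$ and satisfy $|\bW\bv|=\bs\odot\bW\bv$.
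Hence,
\begin{equation}\label{eq:stationary}
\Proj_{V_F}\bigl(\bH^\top(\bH\bx-\by)+\lambda\bW^\top(\bs\odot\bm)\bigr)=\zero .
\end{equation}
If $F$ is not determined, then the inner product of \eqref{eq:stationary} with $\bd_F$ shows that $\bm\in\cZ$ and that $\bx+t\bd_F$ is a minimizer for small $|t|$.
If $F$ is determined, then \eqref{eq:stationary} reads
\begin{equation}\label{eq:piece}
\bx=\bx_F(\by)-\lambda\bB_F^{-1}\Proj_{V_F}\bW^\top(\bs\odot\bm),\qquad\bB_F=\Proj_{V_F}\bH^\top\bH|_{V_F},
\end{equation}
where $\|\bB_F^{-1}\|_2\le\sigma^{-2}$.

Suppose that there are two minimizers $\bx\ne\bx'$.
The segment between them consists of minimizers.
At all but finitely many of its points, each $\ell_i$ that vanishes does so on the entire segment.
The flat of such a point satisfies $\bx-\bx'\in V_F\cap\ker\bH$, so that $\bm\in\cZ$.
Together with \eqref{eq:radius}, this proves the last assertion.

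Now, let $T=T_{\bLam,\by}$ be single-valued on $\cP(\by)$.
It maps this compact set into itself by Theorem~\ref{thm:main} and has a closed graph by \eqref{eq:closed}.
Therefore, it is continuous on $\cP(\by)$.
The flat of a unique minimizer is determined.
At each $\bz\in\cP(\by)$, the map $T$ thus agrees with one of the finitely many $q$-Lipschitz maps that result from \eqref{eq:piece} with $\bm=\bLam(\bz)$.

For $\bz_0,\bz_1\in\cP(\by)$, set $\bz_t=(1-t)\bz_0+t\bz_1$, and let $t^*$ be the largest $t\in[0,1]$ with $\|T(\bz_t)-T(\bz_0)\|_2\le qt\|\bz_1-\bz_0\|_2$.
If $t^*<1$, then one of the finitely many maps agrees with $T$ at $\bz_{t_n}$ for a sequence $t_n>t^*$ that tends to $t^*$.
By continuity, it also does so at $\bz_{t^*}$.
The triangle inequality then extends the estimate from $t^*$ to $t_n$, which contradicts the maximality of $t^*$.
Hence, $T$ is $q$-Lipschitz on $\cP(\by)$.
Since $\bx_2$ and all fixed points lie in $\cP(\by)$, Banach's theorem completes the proof.
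\end{proof}

\begin{remark}
The bound $q<1$ cannot be relaxed to $q\le1$.
For $\X=\R$, $H=W=\lambda=y=1$, and $\Lambda(z)=\min\{3/4,\max\{1/4,z\}\}$, we have that $q=1$, and the update $z\mapsto1-\Lambda(z)$ exchanges $1/4$ and $3/4$.
\end{remark}

By Theorem~\ref{thm:contraction}, for almost every prescribed mask $\bLam(\zero)$, a small enough $L$ ensures convergence on a given bounded set of data.
It remains to decide when a bound on $L$ suffices on its own.
The answer depends on the rows of $\bW$ that respond to the kernel of $\bH$.

\begin{theorem}\label{thm:dichotomy}
Let $\X=\R^N$, $\lambda>0$, $\ker\bH\cap\ker\bW=\{\zero\}$, and $I=\{j:\bw_j\notin(\ker\bH)^\perp\}$.
\begin{enumerate}
\item[i)] If $\ker\bH+\ker\bW_I=\R^N$, then the iterations \eqref{eq:safi} converge linearly to a unique fixed point for all $\by$ and all $\bLam$ that satisfy \eqref{eq:A} with $\lambda L\|\bW\|_2<\sigma^2$.
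\item[ii)] Otherwise, there is $\by$ with the following property.
For every $L>0$, there is an $L$-Lipschitz generator $\bLam\colon\R^N\to(0,1)^K$ such that no sequence \eqref{eq:safi} converges unless $\bx_1$ lies on one of two fixed hyperplanes.
\end{enumerate}
\end{theorem}
\begin{proof}
For i), let $\bm\in\R^K_{>0}$ and decompose a minimizer of $J(\cdot,\bm,\by)$ as $\bx=\bu+\bv$ with $\bu\in\ker\bH$ and $\bv\in\ker\bW_I$.
Then, $J(\bx,\bm,\by)=J(\bv,\bm,\by)+\lambda\sum_{j\in I}m_j|\bw_j^\top\bx|$, which forces $\bW_I\bx=\zero$.
The difference of two minimizers thus lies in $\ker\bH\cap\ker\bW_I=\ker\bH\cap\ker\bW=\{\zero\}$, and Theorem~\ref{thm:contraction} applies.

For ii), we choose $\bx_0\notin\ker\bH+\ker\bW_I$ and consider, for $\bm\in\R^K_{>0}$, the coercive problem
\begin{equation}\label{eq:BP}
\min_{\bx\in\bx_0+\ker\bH}\bigl\langle\bm,|\bW\bx|\bigr\rangle .
\end{equation}
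Suppose that its solution $\bp(\bm)$ is unique for every such $\bm$, and let $S=\{j:\bw_j^\top\bp(\bm)=0\}$.
Near $\bp(\bm)$, the objective is affine along $\ker\bH\cap\ker\bW_S$, so that this space is trivial.
Hence, $S$ determines $\bp(\bm)$, which can take only finitely many values.
Their preimages are relatively closed and partition the connected set $\R^K_{>0}$.
Thus, $\bp(\bm)=\bp$ is constant.
By letting $\bm\to\be_j$, we see that $\bp$ minimizes $|\bw_j^\top\cdot|$ over $\bx_0+\ker\bH$.
For $j\in I$, this minimum is zero.
We arrive at $\bp\in\ker\bW_I$, which contradicts the choice of $\bx_0$.

Consequently, \eqref{eq:BP} has two solutions $\bp\ne\bp'$ for some $\bm$, which we scale so that $\bm\in(0,1)^K$.
By optimality, $\langle\bm,|\bW\cdot|\rangle$ has a subgradient of the form $\bH^\top\boldsymbol\eta$ at $\bp$.
For $\by=\bH\bp+\lambda\boldsymbol\eta$, the point $\bp$ minimizes $J(\cdot,\bm,\by)$, and so does $\bp'$ because it has the same energy.
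We have that $\bW\bp\ne\bW\bp'$.
If $|\bW\bp|=|\bW\bp'|$, then the midpoint would have a smaller energy.
After possibly exchanging $\bp$ and $\bp'$, there is hence an index $j$ with $a:=|\bw_j^\top\bp|<a':=|\bw_j^\top\bp'|$.

Let $\bx$ minimize $J(\cdot,\bm+\tau\be_j,\by)$, where $|\tau|<m_j$.
The sum of the inequalities $J(\bx,\bm+\tau\be_j,\by)\le J(\bp,\bm+\tau\be_j,\by)$ and $J(\bp,\bm,\by)\le J(\bx,\bm,\by)$ gives $\tau(|\bw_j^\top\bx|-a)\le0$.
The same argument with $\bp'$ gives $\tau(|\bw_j^\top\bx|-a')\le0$.
Thus,
\begin{equation}\label{eq:jump}
|\bw_j^\top\bx|\le a\ \text{ if }\tau>0,\qquad|\bw_j^\top\bx|\ge a'\ \text{ if }\tau<0 .
\end{equation}
With $c=(a+a')/2$, we set
\begin{equation}
\bLam(\bz)=\bm+\epsilon\tanh\bigl(|\bw_j^\top\bz|-c\bigr)\,\be_j .
\end{equation}
For small $\epsilon>0$, this generator is $L$-Lipschitz with values in $(0,1)^K$.
If $|\bw_j^\top\bx_1|\ne c$, then \eqref{eq:jump} shows that $|\bw_j^\top\bx_k|$, $k\ge2$, alternates between $[0,a]$ and $[a',\infty)$.
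\end{proof}

\begin{remark}
Case ii) is the typical one for single-coil MRI.
Let $\bH$ subsample the Fourier transform with $\ker\bH\ne\{\zero\}$, and let the channels $\bW_c$ be periodic convolutions.
Since $\ker\bH$ is shift-invariant, $I$ is a nonempty union of entire channels.
By a count of dimensions, case ii) occurs as soon as $\dim\ker\bW_c<\rank\bH$ for all $c$.
\end{remark}

\section{Conclusion}
We have shown that SAFI reconstructions exist for every linear forward operator, without any coercivity assumption.
Their size is governed by the restricted singular value $\sigma$, which is the optimal substitute for $\sigma_{\min}$ in the unconstrained case.
Under \eqref{eq:A}, they are generically finite in number and stable, even if the update is far from contractive.
The convergence of the iterations is a separate matter: for a non-injective operator, a Lipschitz constraint must in general be supplemented by a condition that rules out ambiguous updates.

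Two limitations should be kept in mind.
The constant $\sigma$ is a minimum over a possibly exponential number of subspaces and can be very small, so that we do not claim that trained generators satisfy the hypotheses of Theorem~\ref{thm:contraction}.
Further, Theorem~\ref{thm:dichotomy} concerns the class of all Lipschitz generators.
It leaves open whether a more specific architecture can account for the convergence that is observed numerically in \cite{PNU24}.

\end{document}
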